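\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,times}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}

\title{Hypergraph and Vertex Cuts of Exact Size:\\ an $n^{1/4+\eps}$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Locating corrupted vertices in a network leads to the problem of cutting off a set of prescribed size by deleting few vertices, or more generally few hyperedges. When the size must be met exactly, this problem contains Minimum Hypergraph Bisection. For that problem R\"acke, Schwartz and Stotz gave an $\tilde O(\sqrt n)$-approximation, and ruled out the ratio $n^{1/4-\eps}$ under the Dense versus Random conjecture. We close this gap with a randomized polynomial-time $n^{1/4+\eps}$-approximation that works for every prescribed size and arbitrary costs. The same ratio follows for Minimum Vertex Bisection. We also obtain an algorithm that recovers polynomially small sets of corrupted vertices from a constant number of label queries. The proof exchanges the parts of an optimal cut, which we cannot locate, for cheap sets of the same total size, which we can. The exchanges are found by combining flows with sunflowers and Freiman's theorem.
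\end{abstract}

\section{Introduction}

An attacker can create fake accounts at will, but must work to compromise each honest account that links to them. The fake accounts therefore sit behind a small vertex cut. Bressan, Cesa-Bianchi, d'Orsi, Esposito and Lattanzi~\cite{BCDEL} turned this observation into a model of active learning, and reduced recovery in that model to finding a small vertex cut under a cardinality constraint. Their algorithm meets the constraint up to a constant factor, and its approximation ratio grows linearly with the imbalance of the cut.

This leaves a basic question: how well can such a cut be approximated if its size is arbitrary and has to be met exactly? For edge cuts in graphs the ratio $O(\log n)$ is achievable, because all cuts can be approximated by trees~\cite{Racke}. Vertex cuts and hypergraph cuts admit no comparable trees. Even for bisection, the exponent of the best ratio was only known to lie between $1/4$ and $1/2$, the lower bound being conditional~\cite{RSS}.

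\paragraph{Our result.} We show that the exponent $1/4$ is achievable. Hence the exact size constraint costs essentially no more than what is already lost on Minimum $k$-Union~\cite{CDM}, a special case in which the size of a solution is trivial to adjust.

\paragraph{Problem formulation.} Let $H=(V,E)$ be a hypergraph with positive rational costs $c_e$ and a set $T\subseteq V$ of \emph{terminals}. The \emph{weight} of $S\subseteq V$ is $w(S)=|S\cap T|$. Its \emph{boundary} $\delta(S)$ is the set of hyperedges that meet both $S$ and $V\setminus S$.

\begin{definition}[Exact-size cut]
Given $H$ and an integer $0\le k\le |T|$, find $S\subseteq V$ with $w(S)=k$ that minimizes $c(\delta(S))$. The minimum is denoted by $\opt_k$.
\end{definition}

\begin{theorem}[Cuts of exact size]\label{thm:main}
For every fixed $\eps>0$ there is a randomized polynomial-time algorithm with the following guarantee. Given $k$ and a hypergraph with at most $n$ terminals and at most $n^2$ other vertices, with high probability it returns a set $S$ such that
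\[
w(S)=k\qquad\text{and}\qquad c(\delta(S))\le n^{1/4+\eps}\cdot\opt_k .
\]
In particular, Minimum Hypergraph Bisection ($T=V$, $k=n/2$) has an $n^{1/4+\eps}$-approximation.
\end{theorem}

The degree of the polynomial depends heavily on $\eps$. The exponent $1/4$ is optimal under the Hypergraph Dense versus Random conjecture~\cite{CDM,RSS}. Indeed, the conjecture excludes the ratio $m^{1/4-\eps}$ for choosing $k$ out of $m$ sets with the smallest union~\cite{CDM}. To express that problem as a bisection, take a vertex for each set, and two clusters of $m+1$ and $2m+1-2k$ vertices, each held together by a very expensive hyperedge. Every element becomes a hyperedge joining the first cluster to the sets containing the element.

The non-terminals allow us to treat vertex cuts. A \emph{$k$-separation} of an $n$-vertex graph is a partition $(A,Y,B)$ of its vertices with no edge between $A$ and $B$, and with $|A|\le k$ and $|B|\le n-k$. Its cost is the total cost of the vertices in $Y$. The case $k=n/2$ is Minimum Vertex Bisection.

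\begin{corollary}[Vertex cuts]\label{cor:vertex}
For every fixed $\eps>0$ and every $k$, the cheapest $k$-separation can be approximated within $n^{1/4+\eps}$ in randomized polynomial time.
\end{corollary}

\paragraph{Application: small corrupted sets.} In the model of~\cite{BCDEL}, an $n$-vertex graph $G$ consists of an honest graph $G^*$, possibly with additional edges, and a set $I$ of at most $n/2$ corrupted vertices that has at most $b$ honest neighbors. The learner knows neither $b$ nor $|I|$, and may query whether a vertex is in $I$. Let $\partial_s(G^*)$ be the least number of outside neighbors in $G^*$ of a set whose size lies between $s$ and $|V(G^*)|-s$.

\begin{corollary}[Weak recovery]\label{cor:recovery}
Fix $\eps>0$. Let $\gamma,p\in(0,1)$ and $s=\gamma n/13$, and suppose that $b<n^{-1/4-\eps}\min\{s,\partial_s(G^*)\}$. A polynomial-time algorithm making $O_\eps(\log(2/p))$ label queries returns, with probability $1-p$, a set $\hat I$ with $|\hat I\triangle I|\le\gamma n$.
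\end{corollary}

The guarantee of~\cite{BCDEL} tolerates a larger $b$ when $\gamma$ is constant. However, it uses about $b/\gamma$ queries and forces $b=0$ once $\gamma<n^{-1/6}$. On expanders, Corollary~\ref{cor:recovery} allows $b\ge1$ down to $\gamma\approx n^{-3/4}$.

\section{Related work}

\paragraph{Exact balance.} Feige and Krauthgamer~\cite{FK} gave the first polylogarithmic approximation for graph bisection, and R\"acke~\cite{Racke} achieved $O(\log n)$. The closest work to ours is that of R\"acke, Schwartz and Stotz~\cite{RSS}, with ratio $\tilde O(\sqrt n)$ for hypergraphs. We keep their outermost step, which removes sparse cuts and combines unbalanced cuts of the parts by dynamic programming. For general submodular functions given by a value oracle, size constraints force a ratio of $\tilde\Omega(\sqrt n)$~\cite{SF}.

\paragraph{Approximate balance.} Nearly balanced vertex cuts can be approximated within $O(\sqrt{\log n})$~\cite{FHL}. For small sets, if the size may exceed $k$ by a constant factor, the ratios $\tilde O(n/k)$~\cite{LM} and $\tilde O(\sqrt n)$~\cite{CDM} are known. See~\cite{ALLS} for bounds in terms of the cut size.

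\paragraph{The log-density method.} The method was introduced for Densest $k$-Subgraph by Bhaskara et al.~\cite{BCCFV}. Chlamt\'a\v c, Dinitz and Makarychev~\cite{CDM} used it to get the ratio $m^{1/4+\eps}$ for Minimum $k$-Union. Appendix~\ref{sec:supply} adapts their ``hair'' and ``backbone'' steps, with flows in place of neighborhoods. Low-degree evidence for the matching hardness conjecture is given in~\cite{DMW}.

\paragraph{Other ideas that we use.} We partition with spreading metrics~\cite{ENRS}. Our comparison of an optimal metric with the hidden solution is in the spirit of~\cite{MMV}, and our flow networks resemble those used for cut improvement~\cite{AL}. Exchanges of equal sums are standard in proximity bounds for integer programs~\cite{EW}. Sunflowers were applied to subset sums by Erd\H os and S\'ark\"ozy~\cite{ES}. Applying Freiman's theorem at a scale where iterated sumsets grow slowly is an idea used by Szemer\'edi and Vu~\cite{SV}.

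\paragraph{Organization.} Section~\ref{sec:tech} outlines the argument. Appendix~\ref{sec:alg} proves Theorem~\ref{thm:main} and its corollaries from two lemmas, which are proved in Appendices~\ref{sec:doors} and~\ref{sec:supply}. Appendix~\ref{sec:background} states the classical facts that we need.

\paragraph{Notation.} Throughout, $g=n^{1/4}$ and $\Delta=n^{\zeta}$, where $\zeta>0$ is a small constant. The value of $n$ stays fixed in recursive calls, and an \emph{instance} always has at most $n$ terminals and $n^2$ other vertices. We write $a\lesssim b$ if $a\le\Delta^Cb$ for an absolute constant $C$, \emph{independent of $\zeta$}. We assume that $n$ is large in terms of $\zeta$, since bounded instances can be solved exactly. For a family $\cF$ of sets, $\delta(\cF)=\bigcup_{C\in\cF}\delta(C)$. To \emph{guess} a value is to draw it uniformly from a polynomial range. Solutions can be compared, so an inverse-polynomial success probability suffices. By repetition, subroutines fail with exponentially small probability, which we ignore.

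\section{Techniques}\label{sec:tech}

Let $S$ be an optimal set and $K$ its cost. In this section we suppress powers of $\Delta$. After removing sparse cuts we may assume that $k$ is polynomially smaller than the total weight. It is then enough to find a region $U$ of weight about $k$ and boundary cost about $gK$ that contains almost all of \emph{some} good solution, because we can recurse on $U$.

\subsection{A subset-sum problem}
We compute nested partitions of $V$ into \emph{pieces} of geometrically decreasing weights. At little extra cost, $S$ splits into \emph{units}, each lying in a piece of comparable weight. Any unit can be deleted from $S$ at no further cost. We cannot hope to locate the units, since there may be many unrelated optimal solutions. Instead we pay for other sets and show that they can replace units of exactly the same total weight. Suppose there are $x$ units of weight about $s$.

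\subsection{Many small units}
If $x\gg s$, the pigeonhole principle provides the exchange: two lists of $s$ integers in $[1,s]$ have nonempty sublists with equal sums. So we only need many disjoint sets of weight about $s$ whose joint boundary costs $gK$. The log-density method finds them. These sets are useless if they already lie in $S$. We handle this by online learning, which produces either sets that mostly avoid $S$ or a cheap region containing many units.

\subsection{Few large units}
If $x\le s$, the exact weights matter. But there are only $m\le n/s$ relevant pieces, so $mx\le n$. We use flows to group the pieces into blocks of size $m/s$, in such a way that $s/g$ blocks contain all the units that are not cheap on their own. For each block we compute a set of hyperedges, its \emph{key}, of cost $g^2K/s$. Once these keys are paid for, all but $sm/g^3\le g$ units are cheap on their own. Recursion then tells us which exact weights each piece offers.

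It remains to choose the blocks, and to avoid collisions with units of other weights. By the sunflower lemma, some number $t$ is the total weight of many disjoint groups of $O(1)$ units. Given $t$, a greedy algorithm finds many cheap groups of weight $t$. One value of $t$ accounts for only a $\Delta^{-O(1)}$ fraction of the units, so we cannot afford to guess all the values needed. However, sums of these values fill a constant fraction of a generalized arithmetic progression, by Freiman's theorem. We guess the progression and sample from it. A potential argument shows that constantly many progressions suffice.

\appendix

\section{Algorithm for cuts of exact size}\label{sec:alg}

The main technical statement reduces the search for a light set to instances of small total weight.

\begin{proposition}\label{prop:main}
There is an absolute constant $C_0$ with the following property. Suppose that instances of weight at most $m'$ have a randomized polynomial-time $\alpha$-approximation. Then every instance with $\Delta^{C_0}k\le m'$ can be approximated in randomized polynomial time within a ratio $\lesssim\alpha+g$.
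\end{proposition}

The case $\opt_k=0$ is a subset-sum problem on the connected components. Otherwise we may assume that we know a number $K_0\in[\opt_k,2\opt_k]$, by guessing it in the form $2^ic_e$. We let $S$ be an optimal set.

Given lengths $\ell\in[0,1]^E$, let $d_\ell(u,v)$ be the minimum of $1$ and the length of a shortest hyperedge path from $u$ to $v$. It is concave in $\ell$, and the programs below that involve it are linear programs of polynomial size.

\subsection{Proofs of Theorem~\ref{thm:main} and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Lambda=n^{1/20}$ and $\zeta\le1/(20C_0)$. We turn a ratio $\alpha$ for weight at most $m/\Lambda$ into a ratio $\lesssim\alpha+g$ for weight at most $m$. Instances of weight zero are trivial, so $21$ such steps give a ratio $\lesssim g$. This is at most $n^{1/4+\eps}$ for small $\zeta$.

Put $\lambda=2K_0\Lambda^4/m^2$ and find $\ell$ minimizing
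\[
\sum_ec_e\ell_e+\lambda\sum_{\{u,v\}\subseteq T}\bigl(1-d_\ell(u,v)\bigr).
\]
Comparing with zero lengths gives $\sum_ec_e\ell_e\le2K_0\Lambda^4$. Comparing with the lengths obtained by raising $\ell$ to $1$ on $\delta(S)$ shows that the pairs separated by $S$ contribute at most $K_0$ to the objective.

Partition $V$ using Fact~\ref{f:pad}. With probability at least $1/2$, the hyperedges split by the partition cost $O(\Lambda^4\log n)K_0\le gK_0$. Every part $P$ has diameter at most $1/2$, so $w(P\cap S)\,w(P\setminus S)\le2K_0/\lambda$. One of the two factors is therefore at most $m/\Lambda^2$.

Regard each part, with the hyperedges it contains, as an instance. Apply Proposition~\ref{prop:main} for every target weight up to $m/\Lambda^2$, and record the resulting sets and their complements in the part. By dynamic programming, choose one recorded set per part so that the weights sum to $k$ and the total cost is least. The costs of the sets $S\cap P$ within their parts sum to at most $K_0$. So the union of the chosen sets costs $\lesssim(\alpha+g)K_0$.
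\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vertex}]
Create a terminal for every vertex and a non-terminal for every edge. For each vertex $v$, create a hyperedge $e_v$ with the cost of $v$, consisting of $v$ and its incident edges. A set $S$ of weight $k$ gives a $k$-separation of the same cost, with $A=\{v:e_v\subseteq S\}$ and $B=\{v:e_v\cap S=\emptyset\}$. Conversely, given a $k$-separation, take $\bigcup_{v\in A}e_v$ together with $k-|A|\le|Y|$ terminals of $Y$. This set cuts only hyperedges $e_v$ with $v\in Y$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:recovery}]
For every $k\le n/2$, compute a $k$-separation $(A_k,Y_k,B_k)$ with unit costs and ratio $\beta=n^{1/4+\eps/2}$. For each $\theta\in\{0\}\cup\{n^{i\eps/2}:0\le i\le\lceil2/\eps\rceil\}$, take the largest $k$ with $|Y_k|\le\theta$, and make $A_k$ and $B_k$ candidates.

Consider the least $\theta\ge\beta b$. Then $k\ge|I|$ and $|Y_k|<\min\{s,\partial_s(G^*)\}$. So both $A_k$ and $B_k$ have more than $|I|-s$ vertices. By the definition of $\partial_s$, one of them has fewer than $s$ honest vertices. That candidate differs from $I$ in at most $3s$ vertices.

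For every two distinct candidates, query $O_\eps(\log(2/p))$ random vertices of their symmetric difference. Return a candidate $\hat I$ that is right on at least $40\%$ of the sample in each of its comparisons. With probability $1-p$ the separations are as promised and all empirical frequencies are accurate to within $0.1$. Then the best candidate $I'$ qualifies, and $0.3\,|\hat I\triangle I'|\le|I'\triangle I|\le3s$. Hence $|\hat I\triangle I|\le13s$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Put $K=\Delta K_0$. The \emph{scales} are the indices $j=0,\dots,J-1$ for which $s_j=k/\Delta^j\ge1$, so $J\le1/\zeta+1$. A \emph{door} is a vertex set $D$ together with a set $Y\subseteq E$, its \emph{key}. Its \emph{toll} is $c(\delta(D)\setminus Y)$. The \emph{price} of a collection of doors is the sum of their tolls plus the sum of the costs of their distinct keys. The following two lemmas are proved in Appendices~\ref{sec:doors} and~\ref{sec:supply}.

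\begin{lemma}[Units and doors]\label{lem:doors}
In randomized polynomial time one can compute partitions $\Pi_0,\dots,\Pi_{J-1}$ of $V$, each refining the previous one, whose \emph{pieces} $P\in\Pi_j$ satisfy $w(P)\le2s_j$, and a list of doors inside each piece. With probability $\Omega_\zeta(1)$, every list has length $\lesssim1$, and there exist $X\subseteq E$ with $c(X)\le K$ and disjoint vertex sets, called \emph{units}, such that:
\begin{enumerate}[(i)]\itemsep0pt
\item The units have positive weights summing to $k$, and their boundaries lie in $X$.
\item Every unit has a scale $j$ and lies in a designated door of a piece of $\Pi_j$. There are at most $\Delta k/s_j$ units of scale $j$, and they lie in distinct pieces.
\item The doors of any $x$ units of scale $j$ have price $\lesssim gK(1+x/s_j)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Supply of light sets]\label{lem:supply}
Given an instance and $\sigma\ge1$, $\mu>0$, $K>0$, a randomized polynomial-time algorithm either fails or returns a family $\cA$ of disjoint sets, each of weight at most $2\sigma$, with total weight in $[\mu/2,\mu/2+2\sigma]$ and $c(\delta(\cA))\lesssim gK$. With high probability it does not fail if there is a family $\cF$ of disjoint sets, each of weight at most $\sigma$, with total weight at least $\mu$ and $c(\delta(\cF))\le K$.
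\end{lemma}

We run Lemma~\ref{lem:doors} and assume that it succeeds. The algorithm maintains a set $Z$ of \emph{paid} hyperedges and a region $U\subseteq V$, both initially empty. To \emph{capture} a set $A$ is to add $A$ to $U$ and $\delta(A)$ to $Z$. Thus $\delta(U)\subseteq Z$ at all times. We write $H[W]$ for the hypergraph on $W$ formed by the unpaid hyperedges contained in $W$.

Call a set \emph{free} if its boundary lies in $X\cup Z$. Unions, intersections and differences of free sets are free. From now on $S$ denotes a \emph{witness}, which is unknown to the algorithm and is initially the union of the units. We maintain the following invariant:
\begin{quote}
$S$ is a free set of weight $k$, and $S\setminus U$ is the disjoint union of the current units, all of which are free.
\end{quote}
After a capture, each unit $C$ is replaced by $C\setminus U$, and keeps its scale, piece and door. A unit of weight zero is deleted from $S$. An \emph{exchange} deletes some units from $S$ and inserts disjoint free subsets of $U\setminus S$ of the same total weight. No unit is ever created.

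\begin{lemma}[Many units]\label{lem:many}
In polynomial time, paying $\lesssim gK$ and capturing weight $\lesssim k$, one can reach with probability at least $1/2$ a state with $O(s_j)$ units of each scale $j$.
\end{lemma}

From then on, Lemma~\ref{lem:doors}(iii) gives a known number $\Gamma\lesssim(g+\alpha)K$ such that, for every $j$,
\begin{equation}\label{eq:Gamma}
(\text{price of the doors of all units of scale }j)+\alpha K\le\Gamma .
\end{equation}
For $\cR\subseteq\Pi_j$ and $i\le j$, let $b_i(\cR)$ be the number of current units of scale $i$ whose piece contains a member of $\cR$.

\begin{lemma}[One phase]\label{lem:phase}
Suppose we are given $\cR\subseteq\Pi_j$ and the numbers $b_i=b_i(\cR)$. Suppose that $b_j\ge\Delta^6$, and that at most $b_j$ units have scale greater than $j$. In polynomial time, paying $\lesssim\Gamma$ and capturing weight $\lesssim k$, one can partition $\cR$ into sets $\cR_i$, indexed by the $i\le j$ with $b_i>0$, such that with inverse-polynomial probability the new state has $b_i(\cR_i)\le3b_i/\Delta$ for all these $i$.
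\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Apply Lemma~\ref{lem:many}. Then treat the scales in the order $j=J-1,\dots,0$. At scale $j$, start with $\cR=\Pi_j$. Guess the numbers $b_i(\cR)$ and whether Lemma~\ref{lem:phase} applies. If it does, apply it and recurse on each $\cR_i$.

The integers $b_i\le n$ never increase, and in each recursive call one of them drops by a factor $\Delta/3$. So there are $O_\zeta(1)$ calls, and all guesses and phases succeed with inverse-polynomial probability. At a leaf, $b_j(\cR)$ is less than $\Delta^6$ or less than the number of units of greater scale. By induction on the scales, $O_\zeta(\Delta^6)$ units remain at the end. Moreover $c(Z)\lesssim\Gamma$ and $w(U)\lesssim k$. A run that exceeds these bounds on the calls, cost or weight is abandoned.

The set $U$ and the sets $P\setminus U$, for $P\in\Pi_0$, partition $V$. For each such set $W$ and each $k'\le w(W)$, we approximate within $\alpha$ the least unpaid boundary cost of a subset of $W$ of weight $k'$. To do so, replace $V\setminus W$ by $w(W)+1$ new terminals joined by a prohibitively expensive hyperedge, and add these terminals to each unpaid hyperedge leaving $W$. The new instance has weight $2w(W)+1\lesssim k$, which determines $C_0$.

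Combine the answers by dynamic programming into a set of weight $k$. Each $S\cap W$ is free, so its unpaid boundary costs at most $K$. Only $O_\zeta(\Delta^6)$ of these sets are nonempty. The output therefore costs at most $c(Z)+O_\zeta(\Delta^6)\alpha K\lesssim(\alpha+g)\opt_k$.
\end{proof}

\subsection{Exchanging many units: proof of Lemma~\ref{lem:many}}

Let $\sigma$ run through the powers of two from $2^{\lceil\log_2k\rceil}$ down to $1$. Some units will be \emph{frozen}, and all others will have weight at most $\sigma$. An unfrozen unit is \emph{active} if its weight exceeds $\sigma/2$. We reduce the number of active units below $256\sigma$ and then freeze them. A unit of scale $j$ can only be frozen when $\sigma<4s_j$, so this proves the lemma.

Initially fewer than $2k/\sigma$ units are active. Let $y$ run downwards through the powers of two in $[128\sigma,2k/\sigma]$. We describe a step that, if at least $y$ units are active, reduces their number by $y/32$ with probability at least $1/2$. Repeating it $O(\log n)$ times takes the number from below $2y$ to below $y$ with high probability. Each step pays $\lesssim gK$ and captures weight $O(k)$.

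Let $V'=V\setminus U$, and let $\cB$ be the polytope of all $x\in[0,1]^{V'}$ with
\[
\sum_{e\in H[V']}c_e\Bigl(\max_{v\in e}x_v-\min_{v\in e}x_v\Bigr)\le K,\qquad\sum_{v\in T\cap V'}x_v\le k .
\]
It contains the indicator of $S\setminus U$. Run the algorithm of Fact~\ref{f:online} on $\cB$ for $128|V'|$ rounds. When it plays $x^t$, choose by averaging a level $\theta\in[1/16,1/8]$ at which $U_t=\{v:x^t_v>\theta\}$ has boundary cost at most $16K$ in $H[V']$. Note that $w(U_t)\le16k$. Apply Lemma~\ref{lem:supply} to $H[V'\setminus U_t]$ with $\mu=y\sigma/4$.

If it fails, capture $U_t$ and end the step. In this case the active units have total weight less than $\mu$ outside $U_t$, so fewer than $y/2$ remain active.

Otherwise it returns a family $\cA_t$. We use as reward vector the uniform distribution $a^t$ on the terminals covered by $\cA_t$. Then $\langle a^t,x^t\rangle\le1/8$.

Suppose that no round fails. The average regret is at most $1/8$, so the average of $\langle a^t,\mathbf 1_{S\setminus U}\rangle$ is at most $1/4$. Choose $t$ at random and capture every member of $\cA_t$. This costs at most $16K$ more than the bound of Lemma~\ref{lem:supply}. With probability at least $1/2$, the free sets $A\setminus S$, for $A\in\cA_t$, have total weight at least $\mu/4=y\sigma/16$.

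As long as there are $2\sigma$ active units and $2\sigma$ unused sets $A\setminus S$ of positive weight, Fact~\ref{f:sums} gives an exchange. When this stops, either fewer than $2\sigma\le y/64$ units are active, or the exchanged weight is at least $y\sigma/16-4\sigma^2\ge y\sigma/32$. In both cases the number of active units has dropped by at least $y/32$. \qed

\subsection{Exchanging few units: proof of Lemma~\ref{lem:phase}}

Write $b=b_j$, and set
\[
h=\lceil2/\zeta\rceil,\qquad R=b/\Delta^4,\qquad R'=\lceil R/(4h^2)\rceil,\qquad \pi=\Delta^3\Gamma/b .
\]

\paragraph{Items.} For each door $(D,Y)$ of a piece of $\cR$ and each positive integer up to $w(D\setminus U)$, run the $\alpha$-approximation on $H[D\setminus U]$ with that target weight. The resulting set $A$ is an \emph{item}, with key $Y$, if $c(\delta(A)\setminus(Z\cup Y))\le\Delta\Gamma/b$.

Consider a unit of scale $j$ in $P\in\cR$. For the set $A$ computed from its door and its weight, $c(\delta(A)\setminus(Z\cup Y))$ is at most the toll plus $\alpha$ times the cost of the hyperedges of $X$ inside $P$. By~\eqref{eq:Gamma} these bounds sum to at most $\Gamma$. So all but $b/\Delta$ of these units have a \emph{twin}, an item with the same door and the same weight.

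During the phase we \emph{mark} pieces of $\Pi_0,\dots,\Pi_j$. A member of $\cR$ is \emph{available} if it lies in no marked piece. A unit of scale $j$ is \emph{live} if it has a twin and its piece is available. Whenever we capture an item we mark its piece. Hence, until the last paragraph of this proof, nothing is captured in an available piece, live units keep their weights, and the set of live units only shrinks.

\paragraph{Popular weights.} A \emph{$t$-group} is a set of at most $h^2$ units, or of at most $h^2$ items, that lie in distinct pieces and have total weight $t\ge1$. Groups are \emph{disjoint} if they use no common piece. A \emph{$t$-bundle} is a family of $q\ge1$ disjoint $t$-groups of live units that together use at most $h$ keys, of total cost at most $q\pi$. Call $t$ \emph{popular} if there are $t$-bundles whose groups are all disjoint and number at least $R$ in total. Let $\cT$ consist of $0$ and the popular numbers. This set only shrinks.

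\begin{claim}\label{cl:exists}
If at least $b/\Delta$ units are live, then some number is popular.
\end{claim}
\begin{proof}
By dyadic bucketing there are $p$ keys, each used by at least $x$ live units, where $px\ge b/(2\Delta\log_2(2n))$. By~\eqref{eq:Gamma}, the $\lceil p/2\rceil$ cheapest of them cost at most $2\Gamma/p$ each. For each such key $Y$, Fact~\ref{f:sun} gives $q=\lceil x/\Delta\rceil$ disjoint sets of at most $h$ units with key $Y$, all of the same total weight $t_Y$. Apply Fact~\ref{f:sun} again, to the numbers $t_Y$. We get at least $p/(2\Delta)$ disjoint sets of at most $h$ keys with a common sum $t$. Each of them yields $q$ disjoint $t$-groups, and its keys cost at most $2h\Gamma/p\le2hq\Delta\Gamma/(px)\le q\pi$. In total there are at least $px/(2\Delta^2)\ge R$ groups.
\end{proof}

A \emph{$t$-batch} is a family of $R'$ disjoint $t$-groups of items in available pieces. We search for one greedily. For every set of at most $h$ keys, each of cost at most $\Gamma$, compute a maximal family of disjoint $t$-groups that use these keys and available pieces not yet used. If some such family has $q\ge1$ groups and its keys cost at most $2h^2q\pi$, add it and repeat. Stop upon reaching $R'$ groups, discarding any excess. The search takes polynomial time. Capturing all items of a batch found in this way costs at most
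\[
2h^2R'\pi+h\Gamma+h^2R'\Delta\Gamma/b\lesssim\Gamma .
\]
Their weight is at most $2h^2R's_j\lesssim k$, by Lemma~\ref{lem:doors}(ii).

\begin{claim}\label{cl:greedy}
If $t$ was popular at some time, and fewer than $R/4$ units have stopped being live since then, the search finds a $t$-batch.
\end{claim}
\begin{proof}
Before it finishes, the search has used at most $h^2(R'-1)<R/4$ pieces. So more than half of the groups that made $t$ popular still consist of live units in unused pieces. Some bundle, with $q$ groups, thus retains at least $q/2$ of them. Their twins form disjoint $t$-groups of items. A maximal family for the keys of this bundle meets all of these, so it has at least $q/(2h^2)$ groups and can be added.
\end{proof}

\paragraph{One step.} A step receives integers $\tau\ge1$ and $f\le\Delta$. Write $f\cT$ for the $f$-fold sumset $\cT+\dots+\cT$. The step has $N=\lceil\Delta^2n\rceil$ rounds, and all pieces start it with \emph{load} zero.

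In a round, run the search for every $t\le n$. By dynamic programming, write $\tau$ as a sum of at most $f$ numbers, with repetitions allowed, for which a batch was found. If this is impossible, end the step. Otherwise record one batch per summand. For every $i\le j$ and every piece of $\Pi_i$, add to its load the fraction of this round's items that it contains, counting with multiplicity. If $b_i>0$, mark the piece when its load reaches $N/(\Delta^2b_i)$.

If all rounds are completed, choose one at random, capture all its items and mark their pieces in $\Pi_j$. In all cases a step marks $\lesssim b_i$ pieces of $\Pi_i$, pays $\lesssim\Gamma$ and captures weight $\lesssim k$.

\begin{claim}\label{cl:step}
If $\tau\in f\cT$ at the start of a step, then with probability at least $1/2$ the number of live units drops by at least $b/\Delta^6$.
\end{claim}
\begin{proof}
If the step ends early, the drop is at least $R/4$ by Claim~\ref{cl:greedy}. Assume that it does not.

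For $i<j$, call a piece of $\Pi_i$ \emph{occupied} if it is counted by $b_i(\cR)$. Call a piece of $\cR$ occupied if it contains a unit of scale at least $j$. There are at most $2b_i$ occupied pieces in each $\Pi_i$. A recorded item that lies in no occupied piece is disjoint from all units and from $U$, hence from $S$.

A marked piece receives no more load. So the total load of the occupied pieces is at most
\[
\sum_{i:\,b_i>0}2b_i\Bigl(\frac N{\Delta^2b_i}+1\Bigr)\le\frac{4JN}{\Delta^2}.
\]
With probability at least $1/2$, at most $(8J/\Delta^2)fh^2R'\le R'/2$ items of the chosen round lie in occupied pieces. Then each of its batches has at least $R'/2$ groups disjoint from $S$.

Taking one such group from each batch, in fresh pieces, gives a set of weight $\tau$ that uses at most $fh^2$ pieces. We can do this greedily $\lfloor R'/(2fh^2)\rfloor\ge b/\Delta^6$ times. Since $\tau$ is a sum of at most $f$ popular numbers, the same procedure gives equally many disjoint collections of units, live at the start of the step and each of total weight $\tau$. As the items are captured, delete these units from $S$ and insert the sets just formed. This preserves the invariant.
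\end{proof}

\paragraph{Choosing $\tau$.} Put $d=\lceil3/\zeta\rceil$ and
\[
\Psi=\min\bigl\{|f\cT|/f^d:\ f\le\Delta\text{ is a power of two}\bigr\}\ge\Delta^{-d}.
\]
The potential $\Psi$ never increases. The term $f=1$ is at least $1$. The term with the largest $f$ is at most $(\Delta n+1)(\Delta/2)^{-d}<1$. So $\Psi<1$, and the minimum is attained at $2f$ for some integer $f\ge1$. For this $f$, the set $A=f\cT$ satisfies
\[
|A+A|\le2^d|A|\qquad\text{and}\qquad|A|/f^d\le2^d\Psi .
\]
By Fact~\ref{f:freiman}, $A$ lies in a progression of rank $O_\zeta(1)$ and volume $O_\zeta(|A|)$. Reduce its base point and differences modulo $\lceil\Delta\rceil n+1>\max A$. It is then described by $O_\zeta(1)$ polynomially bounded integers.

A \emph{stage} guesses $f$ and this progression, for the current $\cT$. It then performs $\lceil\Delta^8\rceil$ steps. For each step it draws the coefficients of the progression uniformly and lets $\tau$ be the resulting residue, skipping the step if $\tau=0$. Every element of $A$ is drawn with probability $\Omega_\zeta(1/|A|)$.

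Suppose that, at some point of the stage, at least $b/\Delta$ units are live and the current set $f\cT\subseteq A$ has at least $|A|/\Delta$ elements. At least half of these are nonzero, by Claim~\ref{cl:exists}. By Claim~\ref{cl:step}, the next step removes $b/\Delta^6$ live units with probability $\Omega_\zeta(1/\Delta)$. This situation therefore lasts for $O_\zeta(\Delta^7)$ steps in expectation.

So, given correct guesses, with probability at least $1/2$ the stage ends with fewer than $b/\Delta$ live units or with $|f\cT|<|A|/\Delta$. In the second case $\Psi$ has dropped by a factor $\Delta/2^d\ge\sqrt\Delta$, which can happen at most $2d$ times. After $2d+1$ stages, with inverse-polynomial probability, fewer than $b/\Delta$ units are live.

\paragraph{Closing the phase.} For each $i\le j$ with $b_i>0$, the marked pieces of $\Pi_i$ have $\lesssim b_i$ doors in total. Capture every door in a subcollection $\cD$ that minimizes
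\[
c(\delta(\cD))+\frac{\Delta\Gamma}{b_i}\cdot(\text{number of these doors not in }\cD).
\]
Finding $\cD$ is a bipartite minimum cut problem. Comparing with $\cD=\emptyset$ shows that we pay $\lesssim\Gamma$, and the captured weight is $\lesssim b_is_i\lesssim k$. By~\eqref{eq:Gamma}, adding the missing doors of all units of scale $i$ in marked pieces would cost at most $\Gamma$. So at most $b_i/\Delta$ such units remain.

For $i<j$, let $\cR_i$ consist of the members of $\cR$ that lie in a marked piece of $\Pi_i$, breaking ties arbitrarily. Then $b_i(\cR_i)\le b_i/\Delta$. Let $\cR_j$ be the rest of $\cR$. A unit of scale $j$ in $\cR_j$ is live, has no twin, or lies in a marked piece of $\Pi_j$. Hence $b_j(\cR_j)\le3b/\Delta$. \qed

\section{Units and doors}\label{sec:doors}

We first give two tools that are also used in Appendix~\ref{sec:supply}.

\begin{lemma}[Partition]\label{lem:part}
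Given $s\ge1$, one can sample in polynomial time a partition of $V$ into pieces of weight at most $2s$ with the following property. Let $\cF$ be any family of disjoint sets of weight at most $s$, with union $F$. With probability at least $1/2$, the family of the sets $F\cap P$, over all pieces $P$, has boundary cost $O(\log n)\,c(\delta(\cF))$.
\end{lemma}
\begin{proof}
Minimize $\sum_ec_e\ell_e$ subject to $\sum_{u\in T}(1-d_\ell(u,v))\le s$ for all $v\in V$, and apply Fact~\ref{f:pad} to $d_\ell$. The pieces have diameter at most $1/2$, hence weight at most $2s$.

Let $E_0$ be the set of hyperedges contained in a member of $\cF$. Change $\ell$ to $1$ on $\delta(\cF)$ and to $0$ on $E_0$. A vertex in a member of $\cF$ is now at distance $1$ from everything outside that member. A path of length less than $1$ from any other vertex avoids $F$ and keeps its length. So the new lengths are feasible, and optimality gives $\sum_{e\in E_0}c_e\ell_e\le c(\delta(\cF))$.

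Every hyperedge of $\delta(F\cap P)$ lies in $\delta(\cF)$, or lies in $E_0$ and is split by the partition. Markov's inequality finishes the proof.
\end{proof}

For $C\subseteq P$, let $c_P(C)$ be the cost of the hyperedges of $\delta(C)$ that are contained in $P$.

\begin{lemma}[Leak or fit]\label{lem:flow}
Let $\cA$ be a family of disjoint pieces, and let $\lambda,\kappa,r>0$ and $u\ge0$. In polynomial time one can compute $Y\subseteq E$ and, for each $P\in\cA$, a set $D_P\subseteq P$ and a nonnegative measure $p_P$ on $E$, such that:
\begin{enumerate}[(a)]\itemsep0pt
\item $c(\delta(D_P)\setminus Y)\le\max\{\kappa,u\}\lambda w(D_P)$ and $c(Y)\le r\lambda\sum_Pw(D_P)$.
\item $u\,p_P(e)\le c_e$ and $r\sum_Pp_P(e)\le c_e$ for all $e$, and $p_P(E)\le\lambda w(P)$.
\item Every $C\subseteq P$ with $c_P(C)\le\kappa/2$ \emph{leaks} or \emph{fits}. It leaks if $p_P(\delta(C))\ge1/2$. It fits if $w(C\setminus D_P)<1/\lambda$ and the hyperedges of $\delta(D_P)$ contained in $C$ cost less than $\kappa$.
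\end{enumerate}
\end{lemma}
\begin{proof}
We build a network in which the vertices of the pieces have infinite capacity. The source has an arc of capacity $\lambda$ to each of their terminals. A hyperedge $e\subseteq P$ is a node of capacity $c_e/\kappa$, joined to its vertices in both directions. For $e\in\delta(P)$ there is a node $(P,e)$ of capacity $c_e/u$, infinite if $u=0$, which is entered from the vertices of $e\cap P$. All nodes $(P,e)$ lead to an exit node for $e$, of capacity $c_e/r$, which leads to the sink.

Take a maximum flow, decomposed into paths, and a minimum cut consisting of source arcs and nodes. Let $p_P(e)$ be the flow through $(P,e)$. Then (b) holds. Let $D_P$ be the set of vertices of $P$ reachable from the source once the cut is removed, and let $Y$ be the set of hyperedges whose exit node is cut.

For each $e\in\delta(D_P)\setminus Y$, the node $e$ or $(P,e)$ is cut. The flow saturates the cut, and each path meets it exactly once. A path visits a single piece $P$, and if it meets the cut at a node then it starts in $D_P$. This gives (a).

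For (c), consider the source arcs of the terminals in $C\setminus D_P$ and the nodes of the hyperedges $e\subseteq C$ in $\delta(D_P)$. They all belong to the cut. Each path through them visits $C$, and then leaves it through a hyperedge of $\delta(C)$. Therefore
\[
\lambda w(C\setminus D_P)+\frac1\kappa\,c\bigl(\{e\in\delta(D_P):e\subseteq C\}\bigr)\le\frac{c_P(C)}\kappa+p_P(\delta(C)).
\]
If $C$ does not leak, the right side is less than $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:doors}]
\emph{Construction.} Let $\Pi_j$ be the common refinement of $\Pi_{j-1}$ (if $j>0$) and a fresh partition from Lemma~\ref{lem:part} with $s=s_j$. Let $\cA$ be the family of its pieces of weight greater than $s/\Delta$, and let $m=|\cA|\le\Delta n/s$. Put
\[
\lambda=\Delta/s,\qquad M=\lceil s/g\rceil,\qquad L=\lceil4\ln n\rceil .
\]
Note that $\lambda w(P)\le2\Delta$. For each of the $O(\log n)$ values $\kappa=2^iK_0/n\le4K$ with $i\ge0$, make the following runs of Lemma~\ref{lem:flow}. Each run gives each of its pieces the door $(D_P,Y)$.
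\begin{enumerate}\itemsep2pt
\item The \emph{global run} is on $\cA$, with $u=4K/M$ and $r=gK/m$. Its key costs at most $2\Delta gK$. Below, $p_P$ refers to this run.
\item For each $e$ with $c_e\le K$, make $ML$ independent trials. With probability $c_e/(4K)$, a trial creates a \emph{block} $B\subseteq\cA$ that contains each $P$ independently with probability $4Kp_P(e)/(Mc_e)\le1$. For each nonempty block make a \emph{block run} on $B$, with $u=0$ and $r=gK/(M|B|)$. Its key costs at most $2\Delta gK/M$.
\item For each $P\in\cA$ make a \emph{solo run} on $\{P\}$, with $u=0$ and $r=4K$. Its key costs at most $8\Delta K$.
\end{enumerate}
A trial at $e$ creates a block containing $P$ with probability $p_P(e)/M$. So $P$ lies in at most $2\Delta L$ blocks in expectation for each $\kappa$. By Chernoff's bound, with high probability all lists have length $\lesssim1$.

\emph{Units.} Start with $\cF_0=\{S\}$. Inductively, $\cF_j$ is a family of disjoint subsets of $S$ of weight at most $s_j$, each inside a piece of $\Pi_{j-1}$. Let $X_j$ be the union of the boundaries of the sets $C=P\cap\bigcup\cF_j$, for $P\in\Pi_j$. The partition $\Pi_{j-1}$ splits no hyperedge inside a member of $\cF_j$. So the proof of Lemma~\ref{lem:part} gives $c(X_j)\le O(\log n)\,c(\delta(\cF_j))$ with probability at least $1/2$. We assume this, and check below that $c(X_j)\le K$.

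If $w(C)\le s_j/\Delta$, put $C$ in $\cF_{j+1}$. Otherwise let $\kappa(C)$ be the least value of $\kappa$ that is at least $2c_P(C)$. Since $\sum_Cc_P(C)\le c(X_j)$, we have $\sum_C\kappa(C)\le4c(X_j)+K_0$.

Call a block \emph{planted} if it was created at a hyperedge of $X_j$. Among the runs with parameter $\kappa(C)$, choose one in which $C$ fits: the global run if possible, otherwise the run of a planted block if possible, and otherwise the solo run. By (b), $C$ cannot leak in the solo run. If $D$ is the door so obtained, make $C\cap D$ a unit of scale $j$ and put $C\setminus D$ in $\cF_{j+1}$.

By (c), the members of $\cF_{j+1}$ have weight at most $s_j/\Delta$, and the units have positive weight. The new units and $\cF_{j+1}$ together have boundary cost at most $5c(X_j)+K_0$. Hence all the boundaries that occur cost $(\log n)^{O(J)}K_0\le K$ in total, and we let $X$ be their union. The members of $\cF_J$ have weight zero and are discarded. This proves (i) and (ii).

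\emph{Price.} By (a), the tolls of $x$ units of scale $j$ sum to at most $2\Delta(5K+4xK/M)\lesssim gK(1+x/s)$. To bound the keys, fix $\kappa$. If $s\le g$, then $u=4K$ in the global run, so no $C$ leaks and only the global key is used.

Suppose $s>g$. The trials at scale $j$ are independent of $X_j$ given $\Pi_j$. The expected number of planted blocks is at most $ML/4$, so their keys cost $\lesssim gK$ in expectation. If $C$ leaks in the global run, its piece lies in a planted block except with probability $e^{-L/2}\le n^{-2}$. So with high probability every $C$ that needs a solo run leaks in the run of some planted block $B$.

By (b), at most $2M|B|/g$ sets $C$ leak in the run of $B$. The expected total size of the planted blocks is $L\sum_Pp_P(X_j)\le Lm/g$. The expected number of such leaks is therefore at most
\[
\frac{2M}g\cdot\frac{Lm}g\le\frac{4L\,sm}{g^3}\le4L\Delta g .
\]
So the corresponding solo keys also cost $\lesssim gK$ in expectation. Markov's inequality and a union bound over $j$ and $\kappa$ give (iii).
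\end{proof}

\section{A supply of light sets}\label{sec:supply}

We prove Lemma~\ref{lem:supply} through the following statement. Put $\rho=324\Delta^2g$.

\begin{lemma}\label{lem:density}
Suppose we are given numbers $s,K'>0$, an integer $y\ge1$, and at most $n$ disjoint pieces of weight at most $2s$. Suppose there is a set $X'\subseteq E$ with $c(X')\le K'$, and there are $y$ \emph{planted} pieces $P$, each containing a set $C$ with $w(C)>s/\Delta$, $\delta(C)\subseteq X'$ and $c_P(C)\le K'/y$. In polynomial time, with inverse-polynomial probability, one can find subsets of at most $y$ distinct pieces, of total weight $W>0$, whose joint boundary costs at most $8\rho\Delta K'W/(ys)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:supply}]
Suppose first that the promised family has total weight at least $\mu/2$. Apply Lemma~\ref{lem:part} for the $J'\le1/\zeta+1$ values $s=\min\{\sigma,n\}/\Delta^j\ge1$, in decreasing order. At each value, intersect the union of the current family with the pieces, keep the intersections of weight greater than $s/\Delta$, and pass the others on to the next value. With constant probability, all their boundaries together cost at most $K'=\Delta K$.

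For some $s$ we keep weight at least $\mu/(2J')$, in at least $\mu/(4J's)$ pieces. Put $y=\lceil\mu/(8J's)\rceil$. At least $2y-1$ sets are kept, so the $y$ sets with the smallest $c_P(C)$ have $c_P(C)\le K'/y$. Guess $s$, and apply Lemma~\ref{lem:density} to the pieces of positive weight. After repetition we obtain disjoint sets of weight at most $2\sigma$, with total weight $0<W\le2sy$ and joint boundary cost $\lesssim gK\min\{1,W/\mu\}$. We check this bound, and fail if no run meets it.

Delete these sets and the hyperedges that meet them, and repeat until the collected weight reaches $\mu/2$. Until then, what remains of $\cF$ has weight at least $\mu/2$ and boundary cost at most $K$. The total cost is $\lesssim gK$. Finally, discard sets until the total weight is at most $\mu/2+2\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
A \emph{bin} is a set of at most $y$ pieces. To \emph{test} it, run Lemma~\ref{lem:flow} on it with
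\[
\lambda=\Delta/s,\qquad\kappa=2K'/y,\qquad u=0,\qquad r=4\rho K'/y .
\]
If some $D_P$ has positive weight, the test \emph{succeeds}, and (a) gives the required output. Put $z=y/\rho$ and $\omega_e=c_e/r$, so that $\omega(X')\le z/4$. If the test fails, no planted set fits, and so
\begin{equation}\label{eq:fail}
\sum_{P\text{ in the bin}}p_P(e)\le\omega_e,\qquad p_P(E)\le2\Delta,\qquad p_P(X')\ge\tfrac12\ \text{ for planted }P .
\end{equation}
Thus a failing bin has at most $z/2$ planted pieces.

Call a set of pieces \emph{rich} if it contains at least $z$ planted pieces, and either it is a bin or at least a $1/\rho$ fraction of it is planted. If a rich set is split into the least possible number of bins, one of them has more than $z/2$ planted pieces. It is therefore enough to find a rich set. We may assume $z>1$, since otherwise one planted piece is rich. The algorithm below stops as soon as any test succeeds.

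\paragraph{Transversals.} Consider disjoint failing bins. An \emph{$e$-transversal} picks at most one piece from each bin, picking $P$ with probability $p_P(e)/\omega_e$. Let $\cD$ be any nonempty set of planted pieces in these bins. By~\eqref{eq:fail}, for some $e\in X'$ the transversal contains in expectation at least $|\cD|/(2\omega(X'))\ge2|\cD|/z$ members of $\cD$. So if we guess $e$, then with inverse-polynomial probability
\begin{equation}\label{eq:trans}
\text{the transversal contains at least }|\cD|/z\text{ members of }\cD .
\end{equation}

\paragraph{Two partitions.} Given a partition of all pieces into failing bins, we form a new partition. For each $e$ with $c_e\le K'$ make $n$ independent trials. Each creates, with probability $\omega_e/n\le1$, a \emph{token} carrying a fresh $e$-transversal. Every piece joins a uniformly random token whose transversal contains it, and stays alone if there is none. The pieces that join one token form a \emph{class}. A class has at most one piece from each bin.

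Call a token planted if $e\in X'$. In expectation there are at most $z/4$ planted tokens. By~\eqref{eq:fail}, a planted piece is contained in some planted token with probability at least $1-e^{-1/2}>1/3$. Independently, it is contained in at most $2\Delta$ other tokens in expectation. By Jensen's inequality, it joins a planted token with probability at least $\nu=1/(9\Delta)$.

Apply this construction to at most $2n/y$ arbitrary bins, obtaining a partition $\cQ_1$. Chop each class of $\cQ_1$ into at most $\lceil2n/y^2\rceil$ chunks of size at most $y$. Pack the chunks greedily, without splitting them, into at most $2n/y+1$ bins. Apply the construction to these bins, obtaining $\cQ_2$. All classes have size at most $a=3n/y$, and a class of $\cQ_1$ meets a class of $\cQ_2$ in at most $\lceil2n/y^2\rceil$ pieces.

Let $\cD_0$ be the set of planted pieces that join planted tokens both times, and let $N$ be the total number of planted tokens. Consider the variable $|\cD_0|-4gN\le y$, redefined as $y$ if a test has succeeded. Since $\nu^2y=4gz$, its expectation is at least $2gz$. So it is at least $gz$ with probability at least $gz/y=\nu^2/4$.

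In that event, repeatedly delete from $\cD_0$ the members of any class, of either partition, that has fewer than $4g$ of them left. This deletes at most $4gN$ pieces. We obtain a \emph{core} of at least $gz$ planted pieces, such that every class meeting the core contains at least $4g$ core pieces.

\paragraph{Rounds.} Let $\psi=3\sqrt n/y$. Suppose $A$ is a set of at most $\beta$ pieces, where $\beta\ge y$, and $A$ contains at least $\xi>0$ core pieces. Suppose also that $A$ meets each class of one of the two partitions, $\cQ$, in at most $y$ pieces. Pack $A$ into at most $3\beta/y$ bins without splitting these intersections, test the bins, and draw a transversal $B$. By~\eqref{eq:trans} we may assume that $B$ has at least $\xi/z$ core pieces. They lie in distinct classes of $\cQ$.

Let $A'$ be the union of the classes of $\cQ$ that meet $B$. It has at most $3\beta a/y=\beta\psi^2$ pieces, and at least $4g\xi/z\ge\xi\psi$ core pieces. We call the passage from $A$ to $A'$ a \emph{round}. In each of the three cases below there are $O(1/\zeta)$ rounds, so all of them work with inverse-polynomial probability.

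\emph{Case 1: $1/\Delta<\psi<\Delta$.} Here $y<3\Delta\sqrt n$ and $a<\Delta\sqrt n$, so $\rho^2\ge\max\{y,a\}$. By~\eqref{eq:trans}, a transversal of the initial bins has at most $a$ pieces, of which at least $y/z=\rho\ge z$ are planted. It is rich.

\emph{Case 2: $\psi\le1/\Delta$.} Here $a\le y$, so we can always use $\cQ=\cQ_1$. Start from the set of all pieces. After $i$ rounds we have at most $n\psi^{2i}$ pieces, of which at least $gz\psi^i$ are in the core. Stop when $n\psi^{2i}\le y$, or at the last $i$ with $g\psi^i\ge1$, whichever comes first. The set then has at least $z$ planted pieces. In the first event it is a bin. In the second, $\psi^{-i}>g\psi$, so its planted fraction is at least
\[
\frac{gz}{n\psi^i}>\frac{g^2z\psi}n=\frac{3z}y>\frac1\rho .
\]
In both events it is rich.

\emph{Case 3: $\psi\ge\Delta$.} Here $a\ge y$ and $z^2\le y$, and two classes of different partitions share at most $\psi^2$ pieces. Guess a core piece, and let $A_0$ be its class in $\cQ_1$. We maintain that $A_i$ is a union of at most $\psi^{2i}$ classes of one partition, and has at least $4g\psi^i$ core pieces. Then $A_i$ meets each class of the other partition in at most $\psi^{2i+2}$ pieces.

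If $\psi^{i+1}<z$, this number is less than $y$, and we perform a round with the other partition and $\beta=a\psi^{2i}$. Its transversal has at most $3\beta/y=\psi^{2i+2}$ pieces, and at least $4g\psi^i/z\ge\psi^{i+1}$ core pieces. So the invariant persists.

At the first $i$ with $\psi^{i+1}\ge z$, pack $A_i$ arbitrarily into the least number of bins and draw a transversal. It satisfies the same two bounds. So it has at least $z$ planted pieces. Since $\psi^i<z$, its planted fraction is at least
\[
\frac1{\psi^{i+1}}>\frac1{\psi z}=\frac{\rho}{3\sqrt n}\ge\frac1\rho .
\]
It is rich.
\end{proof}

\section{Background}\label{sec:background}

\begin{fact}[Padded partitions~\cite{Bartal,CKR}]\label{f:pad}
Given a pseudometric on $N\ge2$ points, one can sample in polynomial time a partition into parts of diameter at most $1/2$, such that every set of diameter at most $r$ is split with probability $O(r\log N)$.
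\end{fact}

\begin{fact}[Online linear optimization; see~\cite{SS}]\label{f:online}
Let $\cB\subseteq[0,1]^q$ be a polytope, and let $a^1,\dots,a^N$ be adaptively chosen vectors of Euclidean norm at most $1$. Let $x^t$ maximize $\sum_{i<t}\langle a^i,x\rangle-\sqrt{N/(2q)}\,\|x\|^2$ over $\cB$. Then $\sum_t\langle a^t,x-x^t\rangle\le\sqrt{2qN}$ for every $x\in\cB$.
\end{fact}

In our application, each $x^t$ solves a convex quadratic program of polynomial size.

\begin{fact}[Freiman's theorem; see {\cite[Chapter~5]{TV}}]\label{f:freiman}
For every $C$ there is $C'$ such that every finite nonempty $A\subseteq\mathbb Z$ with $|A+A|\le C|A|$ lies in a progression $\{a_0+\sum_{i=1}^rx_ia_i:\ x_i\in\{0,\dots,L_i-1\}\}$, with integers $a_i$, of rank $r\le C'$ and volume $\prod_iL_i\le C'|A|$.
\end{fact}

\begin{fact}[Many equal sums; cf.~\cite{ES}]\label{f:sun}
Let $h=\lceil2/\zeta\rceil$ and let $n$ be large. Every list of $x\ge1$ integers in $[1,n]$ has $q=\lceil x/\Delta\rceil$ disjoint nonempty sublists, of length at most $h$, with equal sums.
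\end{fact}
\begin{proof}
We may assume $x>\Delta$. At least $(x/h)^h/(hn)$ of the $h$-element index sets have the same sum. Since $\Delta^h\ge n^2$, this number exceeds $h!\,(q-1)^h$. By the sunflower lemma~\cite{ER}, $q$ of these sets have all their pairwise intersections equal. Remove this common intersection from each of them.
\end{proof}

\begin{fact}[Two equal sums; folklore]\label{f:sums}
Any two lists of $q$ integers in $[1,q]$ have nonempty sublists with equal sums.
\end{fact}
\begin{proof}
Let $A_i$ and $B_i$, for $0\le i\le q$, be the prefix sums, where $A_q\le B_q$. For each $i$, let $j(i)$ be the least index with $B_{j(i)}\ge A_i$. The $q+1$ differences $B_{j(i)}-A_i$ lie in $[0,q-1]$, so two of them coincide. Subtracting these two gives the sublists.
\end{proof}

\end{document}
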